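# Stein's Phenomenon When the Usual Estimator May Be Corrected Only on a Given Set of Observations

Claude

*Autonomous unpublished manuscript*

Let $X$ be $p$-variate normal, $p\ge3$, with unknown mean and identity covariance, and let the loss be quadratic. We ask whether $X$ remains inadmissible if it may be altered only when it falls in a given Borel set $E$. Suppose that, at distance about $R$ from the origin, $E$ fills at least a proportion $\gamma(R)$ of every ball of radius $\rho(R)$, where $\gamma\to0$ and $\rho$ stays away from zero. We prove that $X$ is inadmissible if $\limsup\rho\log(1/\gamma)/\sqrt{\log R}<\pi(p-2)/\sqrt{32}$, and that this constant cannot be increased. In particular, any periodic set of positive measure suffices. On equally spaced spherical shells of fixed width, separated by gaps, an improvement exists, but no estimator that shrinks toward the origin provides one.

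*AMS 2020 subject classification:* 62C15, 62H12, 32U05.

*Key words and phrases:* Admissibility, Stein phenomenon, measurable multifunctions, thick sets, plurisubharmonic functions.

## 1. Introduction

In the decision model of Balder [1], a multifunction lets the available actions depend on the observation. His Example 4 uses it to confine the estimate of a normal mean to a neighborhood of the observation. The results of [1] show that admissible rules exist under such restrictions, but not which rules they are. We study this question for the usual estimator $X$ of a $p$-variate normal mean, with identity covariance and quadratic loss. Without restrictions it is inadmissible for $p\ge3$ [13, 19]. Suppose now that $X$ has to be reported unchanged unless it falls in a given set $E$. How sparse may $E$ be if Stein's phenomenon is to survive?

We find a sharp threshold in terms of the local density of $E$. For example, let corrections be allowed only when $|X|$ is within $\exp(-a\sqrt{\log|X|})$ of an integer. Then $X$ is inadmissible if $a<\pi(p-2)/\sqrt8$ and admissible if $a>\pi(p-2)/\sqrt8$. We do not decide the case of equality. The improving estimators come from a compactness argument and are not given in closed form.

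Other restrictions that depend on the observation occur in the limited translation rules of Efron and Morris [9] and in the benchmarked estimators studied by Kubokawa and Strawderman [15]. We know of no earlier treatment of the present one. Two standard tools do not reach it. Stein's unbiased risk estimate [20] cannot certify an improvement on separated shells (Remark 2). Brown's theory [7] ties inadmissibility to the transience of a diffusion, but a diffusion confined to $E$ cannot leave a bounded component of $E$.

What connects the components is the analyticity of normal mixtures. In this respect our work is related to Kovrijkine's form of the Logvinenko–Sereda inequality [14] and to the control of the heat equation from thick sets [10, 21]. The passage between estimators and priors follows Blyth [4] and Stein [18].

Section 2 contains the model and some examples. The two halves of the threshold are proved in Section 3 and applied in Section 4. An appendix supplies the estimate from complex analysis that determines the constant.

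## 2. A Model for Restricted Corrections

Let $p\ge3$, let $\varphi$ be the standard normal density on $\mathbb R^p$, and let $X$ have density $\varphi(x-\theta)$, $\theta\in\mathbb R^p$. The loss of the action $a$ is $|a-\theta|^2$, and risk is denoted by $\mathcal R$. We write $B(x,r)$ for a closed ball, $|E|$ for Lebesgue measure, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The letters $C,c$ denote positive constants that may change from line to line.

Let $\Delta$ be a measurable multifunction with closed convex values such that $x\in\Delta(x)\subset\mathbb R^p$. As in [1, Example 2], a decision rule must choose its action in $\Delta(x)$. By Jensen's inequality it is enough to consider nonrandomized rules
$$d(x)=x+g(x)\in\Delta(x).$$
The usual estimator $d_0(x)=x$ has risk $p$. We call it *$\Delta$-admissible* if no such rule dominates it. For a Borel set $E$, put $\Delta_E(x)=\mathbb R^p$ if $x\in E$ and $\Delta_E(x)=\{x\}$ otherwise.

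A *prior* is a finite positive measure $\tau$ on $\mathbb R^p$, and its *marginal* is $m=\tau*\varphi$. If $d$ has bounded risk, then
$$\int\big(p-\mathcal R(\theta,d)\big)\,\tau(d\theta)=\int\big(2g\cdot\nabla m-|g|^2m\big)\,dx.\tag{2.1}$$

Consider functions $\rho(R)$ and $\gamma(R)$, with $\inf\rho>0$ and $0<\gamma(R)\to0$, such that for all large $R$
$$|E\cap B(x,\rho(R))|\ge\gamma(R)\,|B(x,\rho(R))|\qquad\text{whenever }R/2\le|x|\le2R.\tag{2.2}$$
The *sparseness* of $E$ is the infimum over all such pairs
$$s(E)=\inf\ \limsup_{R\to\infty}\frac{\rho(R)\log(1/\gamma(R))}{\sqrt{\log R}},$$
with $\inf\emptyset=\infty$. Its critical value will be
$$s_p=\pi(p-2)/\sqrt{32}.$$
For $\rho>0$ and $0<\gamma<1$ we also define the system of spherical shells
$$\Sigma(\rho,\gamma)=\{x:\operatorname{dist}(|x|,2\rho\mathbb Z)\le\gamma\rho\}.$$

EXAMPLE 1. Suppose that (2.2) holds with a constant $\gamma>0$ and with $\rho(R)=o(\sqrt{\log R})$, $\inf\rho>0$. Replacing $\gamma$ by a function that tends to zero slowly, we find $s(E)=0$. This covers $\Sigma(\rho,\gamma)$ and every $\mathbb Z^p$-periodic set of positive measure, even a nowhere dense one.

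EXAMPLE 2. For $a>0$ let
$$E^a=\{x:\ |x|\ge1,\ \operatorname{dist}(|x|,\mathbb Z)\le\exp(-a\sqrt{\log|x|})\}.$$
This set has asymptotic density zero. For each fixed $\rho>1/2$ it satisfies (2.2) with $\gamma=c\exp(-a\sqrt{\log3R})$. Hence $s(E^a)\le a/2$.

EXAMPLE 3. Fix $\gamma\in(0,1)$ and $K>0$. Let $E$ coincide with $\Sigma(K\sqrt{\log R},\gamma)$ on each annulus $R\le|x|<2R$, $R=2,4,8,\dots$. This set has asymptotic density $\gamma$. It satisfies (2.2) with a constant proportion and a radius $O(\sqrt{\log R})$.

*Remark 1.* No condition of the form (2.2) is necessary for inadmissibility. If $E$ is a cone of positive measure, integration by parts along rays shows that the James–Stein correction $-(p-2)x/|x|^2$ may be confined to $E$.

*Remark 2.* Let $g$ be weakly differentiable and vanish off $\Sigma(\rho,\gamma)$. Then $\operatorname{div}g$ integrates to zero over every ball about the origin whose boundary lies in a gap. So Stein's sufficient condition $2\operatorname{div}g+|g|^2\le0$ forces $g=0$.

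## 3. Decision Theoretical Results

Throughout this section $\ell=\log R$. We begin by showing that an entire function with the growth of a normal mixture is controlled by its values on $E$.

LEMMA 1. *Let $\kappa>\sqrt8\,s(E)/\pi$. There is $\varepsilon>0$ such that the following holds whenever $R=|x|$ is large enough. If $f$ is entire on $\mathbb C^p$ and*
$$|f(x'+iy)|\le Ae^{(|y|+1)^2/2}\qquad\text{for }x'\in B(x,\ell^4),\ y\in\mathbb R^p,$$
*then*
$$|f(x)|\le R^{-1-\varepsilon}A+R^\kappa\int_{E\cap B(x,\ell^4)}|f|.\tag{3.1}$$

*Proof.* Choose $\rho,\gamma$ as in (2.2), together with $\nu>2/\pi$ and $\varepsilon\in(0,1)$, such that
$$\limsup\frac{\nu\Omega\rho\log(1/\gamma)}{\ell}<\kappa,\qquad\text{where }\Omega=(1+\varepsilon)\sqrt{2\ell}.\tag{3.2}$$
Then $\rho=o(\sqrt\ell)$ and $\gamma=R^{-o(1)}$. Suppose that (3.1) fails for a sequence of triples $x,f,A$ with $R\to\infty$. In particular $|f(x)|>R^{-1-\varepsilon}A$.

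Let $x_0$ maximize $|f(x')|\exp(-|x'-x|/\ell^2)$ over $B(x,\ell^4)$. Then $|f(x_0)|\ge|f(x)|$. Since $|f|\le e^{1/2}A$ on this ball, $|x_0-x|\le3\ell^3$. Put
$$h(z)=f(x_0+z)/f(x_0),\qquad H=\sqrt{2\ell}.$$
For real $x',y$ with $|x'|\le\ell^2$ and $|y|\le H$, and for large $R$,
$$\log|h(x')|\le1,\qquad \log|h(x'+iy)|\le(1+\varepsilon)\ell+\tfrac12(H+1)^2\le\Omega H.$$

Fix a real $x'$ with $|x'|\le H$ and a real unit vector $v$, and let $L=\ell^2/2$. On the boundary of the rectangle $|\operatorname{Re}\zeta|\le L$, $0\le\operatorname{Im}\zeta\le H$ we have
$$\log|h(x'+\zeta v)|\le1+\Omega\operatorname{Im}\zeta+4\ell L^{-2}\operatorname{Re}(\zeta^2+H^2).$$
The right side is harmonic, so the inequality holds inside as well. Taking $\zeta$ imaginary, we obtain
$$\log|h(z)|\le2+\Omega|\operatorname{Im}z|\qquad\text{for }|z|\le H.$$

Thus $u(z)=(\Omega\rho)^{-1}\log|h(\rho z)|$ is plurisubharmonic, $u(0)=0$, and $u\le1+|\operatorname{Im}z|$ on a ball whose radius $H/\rho$ tends to infinity. By the theorem in the Appendix, there is a fixed real ball $B$ of radius one in which, along a subsequence, $\{u\le\nu\log\gamma\}$ has measure $o(\gamma)$.

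The ball $x_0+\rho B$ lies in $B(x,\ell^4)$, and (2.2) applies to it. Therefore $|f|\ge\gamma^{\nu\Omega\rho}|f(x)|$ on a subset of $E\cap B(x,\ell^4)$ of measure at least $c\gamma$. By (3.2), the last term of (3.1) then exceeds $|f(x)|$ for large $R$. This is a contradiction. ∎

It costs nothing to allow a different set for each coordinate. In the next two statements $E_1,\dots,E_p$ are Borel sets with $s(E_i)<s_p$, and $\kappa$ is any number with
$$\frac{\sqrt8}{\pi}\max_is(E_i)<\kappa<\frac{p-2}2.\tag{3.3}$$

LEMMA 2. *There is a constant $C_0$ such that the marginal of every finitely supported prior satisfies $I(m)\le C_0J(m)$, where*
$$I(m)=\int\langle x\rangle^{-2-2\kappa}m\,dx,\qquad J(m)=\sum_{i=1}^p\int_{E_i}\langle x\rangle^{-1-\kappa}|\partial_im|\,dx.$$

*Proof.* The marginal is entire, and
$$|m(x+iy)|\le e^{|y|^2/2}m(x),\qquad m(x)\le C\int_{B(x,1)}m.\tag{3.4}$$
The second inequality holds because $x'\mapsto e^{|x'-x|^2/2}m(x')$ is convex. By (3.4) and Cauchy's estimate, Lemma 1 applies to $f=\partial_im$ and $E_i$, with $A=C\int_{B(x,2\ell^4)}m$ and an exponent $\kappa'<\kappa$.

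Multiply the resulting inequality by $\langle x\rangle^{-1-2\kappa}$ and integrate over $|x|>R_1$. The weights are comparable on each ball $B(x,2\ell^4)$. Interchanging the integrations costs only a power of a logarithm, which is absorbed by $R^{-\varepsilon}$ and $R^{\kappa'-\kappa}$. With $q=p-2-2\kappa>0$ and $R_1$ large, independently of $m$, we get
$$\int_{|x|>R_1}\langle x\rangle^{-1-2\kappa}|\nabla m|\le\tfrac q2I(m)+J(m).$$
On the other hand $\operatorname{div}(x\langle x\rangle^{-2-2\kappa})\ge q\langle x\rangle^{-2-2\kappa}$, so integration by parts gives
$$qI(m)\le\int\langle x\rangle^{-1-2\kappa}|\nabla m|.$$
Hence
$$\tfrac q2I(m)\le J(m)+\int_{|x|\le R_1}|\nabla m|.\tag{3.5}$$

If the lemma were false, there would be marginals with $I(m_n)=1$ and $J(m_n)\to0$. By (3.4), a subsequence converges locally uniformly on $\mathbb C^p$ to an entire function $m$. Each $\partial_im$ vanishes almost everywhere on the set $E_i$, which has positive measure, and so vanishes identically. Thus the right side of (3.5) tends to zero along the subsequence, while the left side equals $q/2$. ∎

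THEOREM 3. *Let $s(E_i)<s_p$ for $i=1,\dots,p$, let $\kappa$ satisfy (3.3), and let $\eta>0$. There are a Borel function $g$ and a constant $c>0$ such that*
$$|g_i(x)|\le\eta\langle x\rangle^{-1-\kappa}1_{E_i}(x),\qquad \mathcal R(\theta,d_0+g)\le p-c\langle\theta\rangle^{-2-2\kappa}$$
*for all $i$, $x$ and $\theta$. In particular, if $s(E)<s_p$, then $d_0$ is not $\Delta_E$-admissible.*

*Proof.* Let $\mathscr G$ be the set of measurable $g$ with $|g_i|\le C_0\langle x\rangle^{-1-\kappa}1_{E_i}$ for all $i$. It is convex and weak\* compact in $L^\infty$ (cf. [1, Theorem 1]). The functionals
$$\Lambda_\theta(g)=\mathbb E_\theta[g(X)\cdot(X-\theta)]+\mathbb E_\theta\langle X\rangle^{-2-2\kappa}$$
are affine and continuous on $\mathscr G$. For a finitely supported prior,
$$\min_{g\in\mathscr G}\int\Lambda_\theta(g)\,\tau(d\theta)=\min_{g\in\mathscr G}\Big(I(m)-\int g\cdot\nabla m\Big)=I(m)-C_0J(m)\le0.$$
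Consequently, for any $\theta_1,\dots,\theta_n$, the compact convex set
$$\{(\Lambda_{\theta_j}(g))_{j\le n}:g\in\mathscr G\}$$
cannot be strictly separated from the nonpositive orthant, and so meets it. By the finite intersection property, some $g\in\mathscr G$ has $\Lambda_\theta(g)\le0$ for all $\theta$. For $t>0$ it follows that
$$\mathcal R(\theta,d_0+tg)-p\le(-2t+pC_0^2t^2)\,\mathbb E_\theta\langle X\rangle^{-2-2\kappa}.$$
The expectation is at least $c\langle\theta\rangle^{-2-2\kappa}$, so $tg$ has the required properties when $t$ is small. ∎

For the converse we construct priors whose marginals decrease to zero with a prescribed rapid oscillation in their slope.

LEMMA 4. *Fix $\varepsilon\in(0,1)$, let $R\to\infty$ along a sequence, and put $\Omega=\sqrt{(2-\varepsilon)\ell}$. For each $R$ let $T$ be a real trigonometric polynomial with mean value one and period at most $\ell$, such that*
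$$|T(\zeta)|\le\ell e^{\Omega|\operatorname{Im}\zeta|}\qquad(\zeta\in\mathbb C).$$
*For large $R$ there is a prior, with density at least $1/2$ on $B(0,R)$, whose marginal satisfies $m\le2$ and*
$$\nabla m(x)=-\lambda(x)\,T(|x|)\,m(x)\frac x{|x|}+e(x).\tag{3.6}$$
*Here $0\le\lambda\le C\ell^2/R$, $\lambda$ vanishes off $\{R\le|x|<2R\}$, and $\int|e|^2/m\to0$.*

*Proof.* Put $w=R/\ell^2$ and
$$S(r)=\big(1+e^{(r-3R/2)/w}\big)^{-1},\qquad b=-S',\qquad M(r)=\int_r^\infty bT.$$
We have $0<b\le S/w$. Also, $b$ is holomorphic with $|b'/b|\le1/w$ in the strip $|\operatorname{Im}\zeta|\le w$. The function $T-1$ has a primitive bounded by $2\ell^2$, so integration by parts gives $|M-S|\le4\ell^2S/w$ on the real line.

The function $M$ extends to the strip, with $M'=-bT$. Let $F(z)=M\big((\sum z_j^2)^{1/2}\big)$. For real $x$ with $|x|\ge R/2$ and complex $v$ with $|v|\le2\ell^2$, the square root at $z=x+v$ equals $|x|+x\cdot v/|x|+O(\ell^4/R)$. Hence
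$$|F(x+v)-M(|x|)|\le C\ell^3\,b(|x|)\,e^{\Omega|\operatorname{Im}v|}.\tag{3.7}$$

Let $W,Z$ be independent standard normal vectors. Define
$$t(\theta)=\mathbb E\big[F(\theta+iZ)\,\big|\,|Z|\le\ell^2\big]\quad\text{for }|\theta|\ge R/2,$$
and $t(\theta)=M(R/2)$ elsewhere. By symmetry $t$ is real. Since $\mathbb Ee^{\Omega|Z|}\le R^{1-\varepsilon/2+o(1)}$, (3.7) yields
$$|t(\theta)-M(|\theta|)|\le R^{1-\varepsilon/3}\,b(|\theta|)\qquad(|\theta|\ge R/2).\tag{3.8}$$
Thus $t(\theta)=(1+o(1))S(|\theta|)$ uniformly on $\mathbb R^p$, and we may take $t$ as the prior density. Because $|S'/S|\le1/w$, we also have, uniformly,
$$m(x)=\mathbb E\,t(x+W)=(1+o(1))S(|x|).$$
It remains to compute $\nabla m(x)=\mathbb E[W\,t(x+W)]$.

Suppose first that $|x|<R$. On $B(0,R+\ell^2)$, (3.8) and the definition of $S$ give $|t-M(R/2)|\le R^2e^{-\ell^2/2}$. It follows that $|\nabla m(x)|\le CR^2e^{-\ell^2/2}$. The integral of $|\nabla m|^2/m$ over $|x|<R$ therefore tends to zero.

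Now let $|x|\ge R$ and put $V=W+iZ$. The event $|V|>\ell^2$ has probability at most $e^{-\ell^4/3}$. By (3.7), $|F(x+V)|\le CS(|x|)e^{\Omega\ell^2}$ when $|W|,|Z|\le\ell^2$. Moreover $t(x+W)\le2S(|x|)e^{|W|/w}$. Therefore
$$\nabla m(x)=\frac{\mathbb E[W\,F(x+V);\,|V|\le\ell^2]}{\mathbb P(|Z|\le\ell^2)}+O\big(e^{-\ell^4/4}S(|x|)\big).$$
Write $W_j=(V_j+\bar V_j)/2$ and expand $F(x+V)$ in powers of $V$. Both the law of $V$ and the event $|V|\le\ell^2$ are invariant under rotation of each complex coordinate. So only the term $\partial_jF(x)V_j$ contributes to the $j$th component. We obtain
$$\nabla m(x)=-\lambda_0\,b(|x|)\,T(|x|)\frac{x}{|x|}+O\big(e^{-\ell^4/4}S(|x|)\big),$$
with a constant $\lambda_0\in(0,2)$.

Put $\lambda(x)=\lambda_0b(|x|)/m(x)$ for $R\le|x|<2R$. The remainder makes a negligible contribution to $\int|e|^2/m$ on this annulus. For $|x|\ge2R$ we have $|\nabla m|\le S(|x|)$, and the integral of $S(|x|)$ over that region is at most $CR^pe^{-\ell^2/2}$. ∎

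We shall use these priors in Blyth's method. Suppose that a rule dominates $d_0$. Its average with $d_0$ is again a rule for $\Delta$, and by strict convexity this average has risk below $p$ at every $\theta$. For the average, the left side of (2.1) stays bounded away from zero along the priors of Lemma 4. To prove $\Delta$-admissibility it therefore suffices to bound the right side of (2.1) by a quantity that tends to zero.

THEOREM 5. *Suppose that, along some sequence $R\to\infty$,*
$$E\cap\{R\le|x|<2R\}\subset\Sigma(\rho(R),\gamma(R)),$$
*where $\inf\rho>0$, $2\rho\le\log R$, $0<\gamma<1$, and*
$$\liminf\frac{\rho\,\log\big(1/\sin(\pi\gamma/2)\big)}{\sqrt{\log R}}>s_p.\tag{3.9}$$
*Then $d_0$ is $\Delta_E$-admissible.*

*Proof.* Take $\sigma$ strictly between the two sides of (3.9). Choose $\varepsilon\in(0,1)$ with
$$\beta:=\frac2\pi\sqrt{2-\varepsilon}\,\sigma>\frac{p-2}2.$$
With $\Omega$ as in Lemma 4, let $k=\lfloor\Omega\rho/\pi\rfloor$, which tends to infinity. Put
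$$T(\zeta)=\mu_k^{-1}\sin^{2k}\!\Big(\frac{\pi\zeta}{2\rho}\Big),\qquad \mu_k=4^{-k}\binom{2k}k\ge\frac1{2\sqrt k}.$$
For large $R$ we have $\mu_k\ge1/\ell$, so Lemma 4 applies. On $\Sigma(\rho,\gamma)$,
$$0\le T(|x|)\le\ell\sin^{2k}(\pi\gamma/2)\le\ell R^{-\beta}.$$
If $g$ vanishes off $E$, the right side of (2.1) is thus at most
$$\int_E\frac{|\nabla m|^2}m\le2\int_E\lambda^2T^2m+2\int\frac{|e|^2}m\le C\ell^6R^{p-2-2\beta}+o(1).$$
This tends to zero. ∎

## 4. Some Applications

We first return to the examples of Section 2. Part (ii) below shows that $s_p$ cannot be replaced by a larger constant in Theorem 3. Part (iii) shows that $o(\sqrt{\log R})$ cannot be relaxed to $O(\sqrt{\log R})$ in Example 1, even for sets of density close to one.

COROLLARY 6. (i) *If $E$ is as in Example 1, then for every $\varepsilon>0$ some estimator equal to $d_0$ off $E$ has risk at most $p-c\langle\theta\rangle^{-2-\varepsilon}$, with $c>0$.*

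(ii) *The estimator $d_0$ is $\Delta_{E^a}$-admissible if $a>\pi(p-2)/\sqrt8$, and is not if $a<\pi(p-2)/\sqrt8$.*

(iii) *If $E$ is as in Example 3 and $K\log(1/\sin(\pi\gamma/2))>s_p$, then $d_0$ is $\Delta_E$-admissible.*

(iv) *The estimator $d_0$ is dominated by a nonrandomized estimator that alters at most one coordinate of each observation. The coordinate may be prescribed by any partition of $\mathbb R^p$ into $p$ $\mathbb Z^p$-periodic Borel sets of positive measure.*

*Proof.* Parts (i) and (iv) follow from Theorem 3 and Example 1, and (iii) follows from Theorem 5. For (ii), use Theorem 3 with $s(E^a)\le a/2$, and Theorem 5 with $\rho=1/2$ and $\gamma=2\exp(-a\sqrt{\log R})$. ∎

By (i), an improvement exists on every system of shells $\Sigma(\rho,\gamma)$. The next result shows that it cannot be a shrinkage estimator, however narrow the gaps.

THEOREM 7. *Fix $\rho>0$ and $\gamma\in(0,1)$. Let $\Delta(x)=\{a:(a-x)\cdot x\le0\}$ for $x\in\Sigma(\rho,\gamma)$, and $\Delta(x)=\{x\}$ elsewhere. Then $d_0$ is $\Delta$-admissible. Consequently, an estimator $d$ that dominates $d_0$ and equals it off $\Sigma(\rho,\gamma)$ has $|d(x)|>|x|$ on a set of positive measure.*

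*Proof.* For large $n$ the trigonometric polynomial
$$\big(\cos\pi\gamma-\cos(\pi r/\rho)\big)\sin^{2n}(\pi r/2\rho)$$
has positive mean, since the second factor concentrates at the odd multiples of $\rho$. Fix such an $n$, divide by the mean, and call the result $T$. Lemma 4 applies to $T$, and $T(|x|)\le0$ on $\Sigma(\rho,\gamma)$. By (3.6), every rule for $\Delta$ satisfies
$$2g\cdot\nabla m-|g|^2m\le2g\cdot e-|g|^2m\le|e|^2/m.$$
The integral of the last expression tends to zero, which proves admissibility. For the final assertion, note that $|a|\le|x|$ implies $(a-x)\cdot x\le0$. ∎

*Remark 3.* Example 4 of [1] also considers a truncated loss, and for such a loss bounded gaps can be enough to restore admissibility. Let the loss be $\min(K^2,|a-\theta|^2)$ and let $\Delta(x)\subset B(x,\eta)$. Suppose that $\Delta(x)=\{x\}$ whenever $\big||x|-r_n\big|\le K+\eta$, for some sequence $r_n\to\infty$. Take the uniform prior on $B(0,r_n)$. For $x$ inside the $n$th gap, the posterior loss has its unique minimum at $a=x$. For $x$ beyond it, the posterior loss is constant on $\Delta(x)$. So a rule at least as good as $d_0$ is Bayes for each of these priors, and hence equals $d_0$ almost everywhere.

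## Appendix: Small Values of Plurisubharmonic Functions

We prove here the result used in Lemma 1.

THEOREM. *Let $\nu>2/\pi$, $r_k\to\infty$ and $0<\gamma_k\to0$. Let $u_k$ be plurisubharmonic on $\{z\in\mathbb C^p:|z|<r_k\}$, with $u_k(0)=0$ and $u_k(z)\le1+|\operatorname{Im}z|$. Then there are a ball $B\subset\mathbb R^p$ of radius one and a subsequence along which*
$$|\{x\in B:u_k(x)\le\nu\log\gamma_k\}|=o(\gamma_k).$$

The replacement of a plurisubharmonic function by a holomorphic one follows Bombieri [6] and Demailly [8]. The constant $2/\pi$ comes from Beurling's sampling argument [2], in the form given in [17]. The charts of Lemma A are in the spirit of the complex cells of [3].

Let $\mathbb D$ be the open unit disc. We use three known facts.

**(a)** If $v$ is plurisubharmonic on a ball $|z|<r$, $r>1$, and $v(0)=0$, there is a holomorphic $q$ on this ball with
$$q(0)=1,\qquad\int|q|^2e^{-2v}(1+|z|^2)^{-p-2}\le C,$$
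where $C$ depends only on $p$. Indeed, the Ohsawa–Takegoshi theorem [16] gives such a function $h$ on the unit ball. Take a cutoff $\chi$ supported in that ball and equal to one near $0$. Solve $\bar\partial w=h\bar\partial\chi$ by [12, Theorem 4.4.2], with the weight $2v+2p\log|z|$. The weight forces $w(0)=0$, and $q=\chi h-w$ will do. By the mean value inequality,
$$|q(z)|\le C(1+|z|)^{p+2}\exp\sup_{|z'-z|\le1}v(z')\qquad(|z|<r-1).$$

**(b)** A holomorphic $F$ on $\mathbb D$ that omits $0$ and $1$ satisfies Landau's inequality [11],
$$|F'(0)/F(0)|\le C\big(1+\big|\log|F(0)|\big|\big).$$
Integrating along radii gives an absolute $c>0$ such that every holomorphic $F$ on $\mathbb D^n$ omitting $0$ and $1$ satisfies
$$|\log(F(w)/F(0))|\le\tfrac1{100}\big(1+\big|\log|F(0)|\big|\big)\qquad(w\in c\mathbb D^n).$$

**(c)** Let $f$ be entire of exponential type at most $\sigma$, and real with $|f|\le1$ on the real line. Then $f'^2+\sigma^2f^2\le\sigma^2$ there [5, Sect. 11.4]. Hence $f(0)=1$ implies $f(t)\ge\cos\sigma t$ for $|t|\le\pi/\sigma$.

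LEMMA A. *Let $P\ne0$ be a polynomial on $\mathbb C^p$ of degree at most $D$, $D\ge2$. There is a measurable $\omega\ge0$ on $[-1,1]^p$ with*
$$\int\omega^{-t}\le C_{p,t}D^{C_p}\qquad(0<t<1)$$
*and the following property. For almost every $x\in[-1,1]^p$ there is an injective holomorphic map $\psi:\mathbb D^p\to2\mathbb D^p\setminus\{P=0\}$ with $\psi(0)=x$ and $|\det\psi'(0)|\ge\omega(x)$.*

*Proof.* We use induction on $p$, the case $p=0$ being trivial. Write $z=(z',z_p)$. Let $\tilde P$ be the product of the distinct irreducible factors of $(z_p^2-4)P$. The resultant $P_1(z')$ of $\tilde P$ and $\partial\tilde P/\partial z_p$ with respect to $z_p$ is nonzero and has degree at most $2(D+2)^2$. Let $\omega_1$ be the function, and $\psi_1$ the map at $x'$, that belong to $P_1$.

The roots of $\tilde P(\psi_1(w),\cdot)$ are holomorphic functions $\alpha_0,\dots,\alpha_n$ of $w\in\mathbb D^{p-1}$. They are distinct at every point, and two of them are the constants $\pm2$. Let $\alpha_0(0)$ be a root nearest to $x_p$, and let $r(x)=|x_p-\alpha_0(0)|$, which is positive almost everywhere. Put
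$$G_i=\frac{\alpha_i-\alpha_0}{x_p-\alpha_0(0)},\qquad\lambda_i=\big|\log|G_i(0)|\big|\qquad(1\le i\le n).$$
Then $G_i$ has no zeros and $|G_i(0)-1|\ge1$. Number the roots so that $\lambda_1$ is smallest, and put $h=G_1/G_1(0)$.

For $i\ne1$ the quotient $G_i/G_1$ omits $0$ and $1$. By (b), on $c\mathbb D^{p-1}$,
$$G_i/h=G_i(0)e^{\xi_i},\qquad|\xi_i|\le(1+2\lambda_i)/100.$$
This is trivially true for $i=1$ as well. If $\lambda_i\ge2$, it gives $\big|\log|G_i/h|\big|>1$. If $\lambda_i<2$, it gives $|G_i/h-G_i(0)|<1/2$. In both cases $|G_i/h-1|>1/2$. Therefore
$$\beta(w,\zeta)=\alpha_0(w)+(x_p-\alpha_0(0))\,h(w)\,(1+\zeta/2)$$
avoids all the roots on $c\mathbb D^{p-1}\times\mathbb D$, and $\beta(0,0)=x_p$.

In particular $\beta$ omits $\pm2$. Applying (b) to $(\beta+2)/4$, we find $|\beta|<2$ on $c'\mathbb D^p$, for an absolute $c'>0$. The map
$$\psi(w,\zeta)=\big(\psi_1(c'w),\ \beta(c'w,c'\zeta)\big)$$
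is injective and has the required properties with $\omega(x)=\frac12c'^p\,\omega_1(x')\,r(x)$. There are at most $D+2$ roots, so
$$\int_{-1}^1r(x)^{-t}dx_p\le\frac{2(D+2)}{1-t}.$$
Fubini's theorem completes the induction. ∎

LEMMA B. *Let $a\ge1$ and let $v\le0$ be plurisubharmonic near the closure of $4a\mathbb D^p$, with $v(0)>-\infty$. For $0<r\le1$ let $v^{(r)}(x)$ be the mean of $v$ over $x+r\mathbb D^p$. Then*
$$\int_{[-a,a]^p}(v^{(r)}-v)\,dx\le C_{a,p}\,r\,|v(0)|.$$

*Proof.* In one variable, the Riesz measure $\mu$ of $v$ satisfies $\mu(2a\overline{\mathbb D})\le C\int_{4a\mathbb D}|v|$. Jensen's formula gives
$$0\le v^{(r)}(x)-v(x)\le\int\log^+\frac r{|x-\zeta|}\,\mu(d\zeta).$$
Integrating over $x$, we get
$$\int_{-a}^a(v^{(r)}-v)\le Cr\int_{4a\mathbb D}|v|,\qquad\int_{-a}^a|v|\le C\int_{4a\mathbb D}|v|,$$
where the second inequality follows from the first with $r=1$.

In $p$ variables, let $v_i$ be the disc mean in the first $i$ variables, so that $v\le v_i\le0$. Apply the first inequality to $v_{i-1}$ in the $i$th variable, replace $|v_{i-1}|$ by $|v|$, and apply the second inequality in each remaining variable. This bounds $\int(v_i-v_{i-1})\,dx$ by $Cr\int_{4a\mathbb D^p}|v|$, which is at most $Cr|v(0)|$ by the mean value inequality. Now sum over $i$. ∎

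*Proof of the Theorem.* Fix $\nu'\in(2/\pi,\nu)$ and an integer $j$ so large that
$$b:=j\nu-2p>j\nu'.$$
Apply (a) to $ju_k$ to obtain $q_k$. Then apply (a) to $(j\nu')^{-1}\log|q_k|$ to obtain $Q_k$. On balls whose radii tend to infinity,
$$|q_k(z)|\le C(1+|z|)^Ce^{j|\operatorname{Im}z|},\qquad|Q_k(z)|\le C(1+|z|)^Ce^{|\operatorname{Im}z|/\nu'}.$$
Pass to a subsequence along which $Q_k$ converges locally uniformly to an entire $Q$, with $Q(0)=1$.

Multiply $Q$ by the Fourier transform of a smooth function with integral one and sufficiently small support about the origin. Since $1/\nu'<\pi/2$, the product $G$ satisfies $|G(z)|\le Ce^{\sigma|\operatorname{Im}z|}$ with $\sigma<\pi/2$, and it tends to zero at infinity on $\mathbb R^p$. Let $x_0$ maximize $|G|$ on $\mathbb R^p$. Apply (c) to the real part of $G/G(x_0)$ on each real line through $x_0$. It follows that $Q$ has no zeros on $B=B(x_0,1)$.

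So $|Q_k|\ge c$, for large $k$, on a bounded complex neighborhood $U$ of $B$. The integral bound in (a) then gives
$$\int_U|q_k|^{-2/(j\nu')}\le C.\tag{A1}$$

Suppose, along a further subsequence, that $u_k\le\nu\log\gamma_k$ on a subset of $B$ of measure at least $c\gamma_k$. We drop the index $k$ and derive a contradiction to (A1).

Take $r=\gamma^2$. By Lemma B, applied to $u$ minus a constant, $u^{(r)}\le u+1$ on $B$ outside a set of measure $O(\gamma^2)$. The mean value inequality, Jensen's inequality and (a) give, for $x\in B$,
$$\log|q(x)|\le ju^{(r)}(x)+\tfrac12\log\Big((\pi r^2)^{-p}\int_{x+r\mathbb D^p}|q|^2e^{-2ju}\Big)\le ju^{(r)}(x)-2p\log\gamma+C.$$
Hence $|q|\le C\gamma^b$ on a subset of $B$ of measure at least $c\gamma$.

The functions $q_k$ are locally uniformly bounded. So $q$ has a Taylor polynomial $P$ at the origin, of degree $O(\log(1/\gamma))$, with $|P-q|\le\gamma^b$ on $U$. In particular $|P|<C_1$ on $U$, for a constant $C_1$. Cover $B$ by finitely many fixed cubes $y+\delta[-1,1]^p$ with $y+2\delta\mathbb D^p\subset U$. In one of them, $|P|\le C\gamma^b$ on a set of measure at least $c\gamma$.

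Fix a small $\eta>0$. Apply Lemma A in this cube, rescaled, with an exponent $t\in(1/(1+\eta),1)$. By Chebyshev's inequality, $\{\omega<\gamma^{1+\eta}\}$ has measure $o(\gamma)$. Thus there is an injective holomorphic $\psi:\mathbb D^p\to U\setminus\{P=0\}$ with
$$|P(\psi(0))|\le C\gamma^b,\qquad|\det\psi'(0)|\ge c\gamma^{1+\eta}.$$

The function $\log(C_1/|P\circ\psi|)$ is positive and harmonic on each disc through the origin. By Harnack's inequality,
$$|q|\le C\gamma^{(1-\eta)b}\qquad\text{on }\psi(\tfrac\eta2\mathbb D^p).$$
The volume of this set is the integral of $|\det\psi'|^2$ over $\frac\eta2\mathbb D^p$, which is at least $c\gamma^{2+2\eta}$ by the mean value inequality. The integral in (A1) is therefore at least
$$c\,\gamma^{\,2+2\eta-2(1-\eta)b/(j\nu')}.$$
Since $b>j\nu'$, the exponent is negative for small $\eta$. This contradicts (A1). ∎
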